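# Polynomial Sample Complexity for the Gaussian Components of High-Dimensional Gaussian/Uniform Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixtures in $\mathbb R^d$ with at most $s$ components are considered, each component being Gaussian or uniform on an unknown convex body. For fixed $s$, large $d$ and $\exp(-d^{c})\le\varepsilon\le 1/2$, it is shown that $(d/\varepsilon)^{C_s}$ observations suffice to estimate the Gaussian components and their proportions to within $\varepsilon$, up to the merging of components that are within $\varepsilon$ of each other. No separation is assumed. The bodies are arbitrary and may carry most of the data, although learning even one convex body takes superpolynomially many observations. The estimator is affine equivariant, but it is not computationally efficient. Single points can be labelled as cluster or noise with error $\varepsilon$ from $d^{\mathrm{poly}(s/\varepsilon)}$ observations once $d\ge\mathrm{poly}(s/\varepsilon)$. With $n\le e^{d/16}$ observations, the worst-case labelling error is at least of order $1/\sqrt{\log(nd)}$.

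**Keywords:** model-based clustering, noise component, identifiability, sample complexity, convex bodies, thin shell

## 1 Introduction

Banfield and Raftery (1993) proposed to protect Gaussian clusters against noise by adding a uniform mixture component on the convex hull of the data. Coretto and Hennig (2011) asked whether the model behind this proposal can actually be estimated. On the real line they showed that the hull method is inconsistent, that the model is identifiable if the uniform supports are disjoint, and that constrained maximum likelihood is consistent. They left the multivariate problem open.

Their identifiability argument locates the jumps of the density, subtracts the uniform components, and then identifies the Gaussians. In high dimension the first two steps cannot be carried out with a sample of polynomial size. Learning a convex body from uniform points takes $\exp(\Omega(\sqrt d))$ observations (Goyal and Rademacher (2009)), and not even its volume can be estimated from polynomially many (Eldan (2011)). Moreover, most low-dimensional projections of an isotropic convex body are nearly Gaussian (Klartag (2007)). One might therefore suspect that a suitable noise component can pass for a Gaussian cluster.

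We show that it cannot, and that the clusters can be estimated accurately while the noise remains unknown. For a fixed bound $s$ on the number of components, large $d$ and $\varepsilon\ge\exp(-d^c)$, the sample size needed is polynomial in both $d$ and $1/\varepsilon$ (Theorem 2 in Section 3). We are not aware of an earlier polynomial bound even for deciding whether a sample is Gaussian or uniform on some unspecified convex body.

For pure Gaussian mixtures, polynomial bounds are due to Moitra and Valiant (2010) and Belkin and Sinha (2010). Liu and Moitra (2021) and Bakshi et al. (2022) allow a small fraction of arbitrary outliers, with an error that does not vanish when that fraction is fixed. Liu and Barbu (2018) allow a heavy uniform background, on a large ball and with separated spherical clusters. Unlike the present paper, all of these give efficient algorithms. Boedihardjo and Xie (2026) study the recovery of proportions, means and covariances in mixtures of two log-concave distributions. De et al. (2023) distinguish a Gaussian from its own restriction to a convex set.

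The geometric core of the argument is in Section 2. After a few directions have been dealt with, a uniform distribution is either far from the Gaussian in Wasserstein distance, and is then detected by a test from a fixed family of polynomial entropy, or close to it. In the second case we prove that it lies in a much thinner spherical shell than the Gaussian does. Outside this shell the Gaussian is seen almost free of noise, and Section 3 shows that this partial view determines it. Section 4 gives upper and lower bounds for labelling individual points, and Section 5 concludes. The proofs use the recent solution of the Kannan–Lovász–Simonovits conjecture.

## 2 Identifiability in high dimension

### 2.1 Model and basic notation

A convex body is a compact convex set $K\subset\mathbb R^d$ with non-empty interior, and $U_K$ is the uniform distribution on it. Let $\mathscr P_s$ be the set of mixtures

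$$P=U+G,\qquad U=\sum_{k=1}^{q}\pi_kU_{K_k},\qquad G=\sum_{l=q+1}^{s}\pi_l\Phi_l, \tag{1}$$

where $0\le q\le s$, $\pi_j\ge0$, $\sum_j\pi_j=1$, the $K_k$ are convex bodies and the $\Phi_l$ are non-degenerate Gaussian distributions. Only $s$ is known. The Gaussian part $G$ is determined by $P$, because its density is analytic and agrees with that of $P$ outside a bounded set.

We write $\gamma$ for the standard Gaussian distribution and $Z$ for a vector with law $\gamma$. For a signed measure $\nu$, let $\|\nu\|=\sup_A|\nu(A)|$ and let $|\nu|$ be its variation measure. $W_1$ and $W_2$ are the Euclidean Wasserstein distances, and KL is relative entropy. The letters $c,C$ denote positive universal constants that may change from line to line.

Two weighted sums of Gaussians $G,G'$ are called *$\varepsilon$-matched* if their components, taken together, can be partitioned into groups so that in every group

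- any two Gaussians $\Phi,\Phi'$ satisfy $\|\Phi-\Phi'\|\le\varepsilon$, and
- the total weights coming from $G$ and from $G'$ differ by at most $\varepsilon$.

For small $\varepsilon$, the first condition implies that after standardising $\Phi$, the means differ by $O(\varepsilon)$ and so do the covariances in Hilbert–Schmidt norm (Arbas et al. (2023)).

Log-concavity is preserved by affine images and convolutions. We use the following further facts about a log-concave random vector $Y$ in $\mathbb R^d$ with law $\mu$, density $e^{-V}$ and covariance $\Sigma$.

**(F1)** $\operatorname{Var}f(Y)\le C\,E\langle\Sigma\nabla f(Y),\nabla f(Y)\rangle$ for locally Lipschitz $f\in L^2(\mu)$. This is the affine form of Theorem 1.1 in Bizeul et al. (2026), which builds on a criterion of Song and Zhang. By Gromov and Milman (1983), it implies $E\exp(c|f-Ef|/\|\Sigma\|_{op}^{1/2})\le2$ for 1-Lipschitz $f$.

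**(F2)** $E|AY+b|^2\le C(E|AY+b|)^2$ for all matrices $A$ and vectors $b$ (Borell (1974)).

**(F3)** $e^{-V}\le C^d(\det\Sigma)^{-1/2}$ (Klartag and Lehec (2025)).

**(F4)** $\Pr\{|V(Y)-EV(Y)|\ge x\sqrt d\}\le2\exp(-x^2/2+x^3/(3\sqrt d))$ for $x>0$. This follows from Corollary 4.4 in Fradelizi et al. (2016).

**(F5)** For $\sigma>0$ and $Z$ independent of $Y$, some 1-Lipschitz map sends the law of $Y+\sigma Z$ to $\mu$ (Klartag and Putterman (2021), Theorem 1.2).

**(F6)** The stochastic localization of Eldan (2013) is a process of probability measures $\mu_t\propto e^{\langle\theta_t,y\rangle-t|y|^2/2}\mu$ with $E\mu_t=\mu$. For $g$ of polynomial growth, $E_tg=\int g\,d\mu_t$ is a martingale with $dE_tg=\langle\operatorname{Cov}_{\mu_t}(g,y),dB_t\rangle$, where $B$ is a Brownian motion. If $\mu$ is isotropic (centred, with $\Sigma=I$) and $\tau\le c/\log^2d$, then $\|\operatorname{Cov}\mu_t\|_{op}<2$ for all $t\le\tau$ with probability at least $1-e^{-c/\tau}$ (Klartag and Lehec (2024), Theorem 61).

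Below, $L$ is a universal constant. It is fixed in Cases (i) and (ii) of the proof of Theorem 1, which use only (F1) and (F3). All other constants may depend on it.

### 2.2 Distributions far from the Gaussian

A large Wasserstein distance is witnessed by a Lipschitz function, but there are too many Lipschitz functions to test them all. For log-concave distributions a much shorter list is enough.

**Lemma 1.** *Let $d\ge2$ and $0<\delta\le1/2$. There is a set $\mathscr F$ of at most $\exp(d^{C/\delta^4})$ functions, each 1-Lipschitz with $Ef(Z)=0$, with the following property. If $X$ is log-concave, $\|\operatorname{Cov}X\|_{op}\le L^2$, $|EX|\le\sqrt d$ and $W_1(X,Z)>\delta\sqrt d$, then $Ef(X)\ge\delta\sqrt d/2$ for some $f\in\mathscr F$.*

*Proof.* Put $m=EX$ and $X_0=X-m$. For 1-Lipschitz $f$, let $g(x)=Ef(m+x+\sigma Z)$. Then $\nabla^2g(x)=\sigma^{-1}E[\nabla f(m+x+\sigma Z)Z^T]$, so $\|\nabla^2g\|_{HS}\le1/\sigma$ by Bessel's inequality. By Cauchy–Schwarz and (F1),

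$$Eg(X_0)-g(0)=\int_0^1E\langle X_0,\nabla g(tX_0)-E\nabla g(tX_0)\rangle\,dt\le C\sqrt d/\sigma .$$

With $\sigma=C/\delta$ and $Z$ independent of $X$, this gives $W_1(X+\sigma Z,m+\sigma Z)\le\delta\sqrt d/12$. Composing $z\mapsto m+\sigma z$ with the map in (F5), we obtain a $\sigma$-Lipschitz map $\Psi$ with $W_1(X,\Psi(Z))\le\delta\sqrt d/12$.

Since $E\|\nabla\Psi(Z)\|_{HS}^2\le\sigma^2d$, truncating the Hermite expansion of $\Psi$ at degree $k=\lceil(12\sigma/\delta)^2\rceil$ costs at most $\delta\sqrt d/12$ in $L^2(\gamma)$. The truncation lies in the ball of radius $(2+\sigma)\sqrt d$ of a fixed space of dimension at most $d(d+1)^k$. Take a $\delta\sqrt d/12$-net of this ball with at most $\exp(d^{C/\delta^4})$ elements. The law of $X$ is then within $W_1$-distance $\delta\sqrt d/4$ of the image $\nu$ of $\gamma$ under an element of the net.

For each such $\nu$, put into $\mathscr F$ a 1-Lipschitz $f$ with $Ef(Z)=0$ and $\int f\,d\nu=W_1(\nu,\gamma)$. For the $\nu$ close to $X$ we have $\int f\,d\nu\ge3\delta\sqrt d/4$, and the claim follows. ■

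### 2.3 Convex bodies close to the Gaussian

(F1) gives exponential tails. To obtain a sample size polynomial in $1/\varepsilon$ we need Gaussian tails. The next lemma provides them for smooth functions with a negligible linear part. Put $D=d^{1/100}$.

**Lemma 2.** *Let $d\ge C$, let $\mu$ be isotropic and log-concave, and let $\sigma\ge\sqrt d/D$. Suppose that $f\in C^2(\mathbb R^d)$ satisfies $\|\nabla^2f\|_{op}\le D$, $|E_\mu\nabla f|\le D$ and $E_\mu|\nabla f|^2\le\sigma^2$. Then*

$$\mu\{|f-E_\mu f|\ge C\sigma\sqrt u\}\le Ce^{-u}\qquad(1\le u\le D).$$

*Proof. Part A.* Run the process (F6) up to time $\tau=d^{-1/4}$. Stop it earlier if $\|\operatorname{Cov}\mu_t\|_{op}$ reaches 2 or $|E_t\nabla f|$ reaches $d^{0.4}$. Before stopping, (F1) gives

$$|\operatorname{Cov}_{\mu_t}(g,y)|^2\le2\operatorname{Var}_{\mu_t}g\le CE_t|\nabla g|^2,\qquad E_t|\nabla f|^2\le d^{0.8}+CdD^2 .$$

Hence each of the stopped martingales $E_t\nabla f$, $E_tf$ and $E_t|\nabla f|$ has total quadratic variation at most $CdD^2\tau=Cd^{0.77}$.

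A continuous martingale in a Euclidean space with total quadratic variation at most $v$ moves by $x$ or more with probability at most $Ce^{-cx^2/v}$ (Kallenberg and Sztencel (1991)). We use this with $x=d^{0.4}/2\le\sigma$, together with (F6). With probability at least $1-Ce^{-D}$, no stopping occurs and $\nu=\mu_\tau$ satisfies

$$\|\operatorname{Cov}\nu\|_{op}\le2,\quad|E_\nu\nabla f|\le d^{0.4},\quad E_\nu|\nabla f|\le2\sigma,\quad|E_\nu f-E_\mu f|\le\sigma. \tag{2}$$

*Part B.* Fix such a $\nu$. For $|\beta|\le\sqrt D/\sigma$, let $\nu_\beta\propto e^{\beta f}\nu$, with expectation $E_\beta$. This measure is log-concave because $|\beta|D\le\tau/2$. We claim that

$$\mathrm{KL}(\nu_\beta\|\nu)\le D^2\quad\Longrightarrow\quad\operatorname{Var}_{\nu_\beta}f\le C\sigma^2. \tag{3}$$

Assume the left side. The variational formula for relative entropy and (F1) give $E_\beta|g-E_\nu g|\le CD^2$ for all 1-Lipschitz $g$. Take $g(y)=|\Pi(y-E_\nu y)|$, where $\Pi$ is an orthogonal projection of rank $r$. Then $E_\nu g\le\sqrt{2r}$. By (F2), the $r$ largest eigenvalues of $\operatorname{Cov}\nu_\beta$ have sum at most $C_1(r+D^4)$, with $C_1$ universal. Taking for $r$ the number of eigenvalues above $C_1$, we get

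$$\operatorname{Cov}\nu_\beta\preceq C_1I+\Delta,\qquad\Delta\succeq0,\qquad\operatorname{tr}\Delta\le C_1D^4 .$$

Consequently, by (F1), every $D$-Lipschitz $g$ satisfies $E_\beta g^2\le2(E_\nu g)^2+CD^6$. This applies to $|\nabla f|$, and to $\langle v,\nabla f\rangle$ for unit vectors $v$. By (F1) and (2),

$$\operatorname{Var}_{\nu_\beta}f\le CE_\beta|\nabla f|^2+C\operatorname{tr}\Delta\,\max_{|v|=1}E_\beta\langle v,\nabla f\rangle^2\le C(\sigma^2+D^6)+CD^4(d^{0.8}+D^6).$$

Since $\sigma^2\ge d^{0.98}$, this proves (3).

*Part C.* Let $k(\beta)=\log E_\nu e^{\beta(f-E_\nu f)}$. Then $k''(\beta)=\operatorname{Var}_{\nu_\beta}f$ and $\mathrm{KL}(\nu_\beta\|\nu)=\int_0^\beta b\,k''(b)\,db$. By (3), as long as the relative entropy has not exceeded $D^2$, it is at most $C\sigma^2\beta^2\le CD<D^2$. By continuity it stays below $D^2$ for all $|\beta|\le\sqrt D/\sigma$.

Thus $k(\beta)\le C\sigma^2\beta^2$ in this range. Markov's inequality with $\beta=\pm\sqrt u/\sigma$ gives $\nu\{|f-E_\nu f|\ge C\sigma\sqrt u\}\le2e^{-u}$. The lemma follows from (2) and $\mu=E\mu_\tau$. ■

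For the rest of Section 2, $c_0$ is a sufficiently small universal constant and

$$0<w\le c_0,\qquad1\le H\le w\,d^{c_0},\qquad\delta=w^{24}. \tag{4}$$

In particular $d$ is large, and the fixed powers of $H/w$ that occur below are small compared with $\sqrt D$.

Under $\gamma$, the squared norm fluctuates on the scale $\sqrt d$. We now show that under a nearby uniform distribution it fluctuates far less. The idea is that a random dilation of a uniform vector is still log-concave. It is in fact the equality case behind (F4), see Remark 2.5 in Fradelizi et al. (2016). Near the Gaussian, the dilation uses up all the radial fluctuation that (F4) permits, and almost none is left for the uniform vector.

**Lemma 3.** *Assume (4). Let $X$ be uniform on a convex body, with $\|\operatorname{Cov}X\|_{op}\le L^2$, $|EX|\le L^2H$ and $W_1(X,Z)\le\delta\sqrt d$. With $M=E|X|^2$,*

$$\Pr\{\,\big||X|^2-M\big|\ge w\sqrt{dH}\,\}\le e^{-H}.$$

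*Proof. Part A.* Put $\rho=w^6$, so that $\delta=\rho^4$. Under an optimal $W_1$-coupling, $|X|+|Z|$ has mean at most $C\sqrt d$ and, by (F1), variance at most $C$. Therefore

$$E|X-Z|^2\le E\big[|X-Z|(|X|+|Z|)\big]\le C\delta d+C(E|X-Z|^2)^{1/2}.$$

It follows that $W_2(X,Z)\le C\rho^2\sqrt d$ and $|M/d-1|\le C\rho^2$.

From now on let $X,Z,R$ be independent, where $R$ has density proportional to $r^de^{-(d+1)r}$ on $(0,\infty)$. Then $ER=1$ and $\operatorname{Var}R=1/(d+1)$, so $W_2(RX,Z)\le C\rho^2\sqrt d$ as well. If $X\sim U_K$, the density of $(RX,R)$ is proportional to $\mathbf 1\{x\in rK\}e^{-(d+1)r}$, which is log-concave. Hence

$$Y_t=e^{-t}RX+\sqrt{1-e^{-2t}}\,Z$$

is log-concave, and $\|\operatorname{Cov}Y_t\|_{op}\le C$.

*Part B.* Let $Y=Y_\rho$ have density $e^{-V}$, and put $F(y)=V(y)-|y|^2/2$. Log-concavity and Gaussian smoothing give $0\preceq\nabla^2V\preceq(1-e^{-2\rho})^{-1}I$, so $\|\nabla^2F\|_{op}\le1/\rho$. Also $|E\nabla F(Y)|=|EY|\le CH$.

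Joint convexity of relative entropy gives $\mathrm{KL}(Y_t\|Z)\le W_2(RX,Z)^2/(4t)$. The derivative of $\mathrm{KL}(Y_t\|Z)$ is minus the relative Fisher information, which is non-increasing in $t$ (Bakry et al. (2014), Chapter 5). At $t=\rho$ this information equals $E|\nabla F(Y)|^2$. Thus

$$E|\nabla F(Y)|^2\le\frac2\rho\,\mathrm{KL}(Y_{\rho/2}\|Z)\le C\rho^2d .$$

After $Y$ is standardised, Lemma 2 applies to $F$ with $\sigma=C\rho\sqrt d$. It gives $\Pr\{|F(Y)-EF(Y)|\ge C\rho x\sqrt d\}\le Ce^{-x^2}$ for $1\le x\le\sqrt D$. Put $\zeta=(|Y|^2-E|Y|^2)/(2\sqrt d)$. Since $|y|^2/2=V(y)-F(y)$, combining this bound with (F4) yields

$$\Pr\{|\zeta|\ge z\}\le C\exp\big(-(1-C\rho)z^2/2\big)\qquad(0\le z\le\sqrt D). \tag{5}$$

*Part C.* Put $\xi=(|X|^2-M)/(2\sqrt d)$ and $N=\sqrt d(R-1)$. Let $x=w\sqrt H/2$ and $y=x/\sqrt\rho$, so that $y\ge1$ and $x+y\le\sqrt D$. By Stirling's formula, the density of $N$ at $z$ is at least $ce^{-z^2/2}$ for $|z|\le2\sqrt D$. Hence $\Pr\{\pm N\ge y\}\ge cy^{-1}e^{-y^2/2}$.

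Fix a sign and consider the event

$$\pm\xi\ge x,\qquad\pm N\ge y,\qquad\pm\langle X,Z\rangle\ge0,\qquad\pm(|Z|^2-d)\ge0 .$$

Its probability is at least $cy^{-1}e^{-y^2/2}\Pr\{\pm\xi\ge x\}$. Expanding $|Y|^2$ shows that on this event

$$\pm\zeta\ge e^{-2\rho}(x+yM/d)-Cy^2/\sqrt d\ge(1-C\rho)(x+y).$$

Comparison with (5) gives

$$\Pr\{\pm\xi\ge x\}\le Cy\exp(-xy+C\rho y^2)\le Cw^{-2}\sqrt H\exp\Big(-\frac H{4w}+Cw^2H\Big).$$

For $w\le c_0$ this is at most $e^{-H}/2$. ■

### 2.4 Separation of Gaussian and uniform distributions

Let $\mathscr F$ be given by Lemma 1 with $\delta=w^{24}$, so that $\log|\mathscr F|\le d^{w^{-100}}$. Let $\mathscr B$ consist of

- the sets $\{f\le\delta\sqrt d/4\}$ with $f\in\mathscr F$, and
- the sets $\{p\ge0\}$, where $p$ is a polynomial of degree at most 4 with rational coefficients.

This countable family depends only on $d$ and $w$.

**Theorem 1.** *Assume (4). For any convex bodies $K_1,\dots,K_m\subset\mathbb R^d$ with $m\le1/w$, there is an intersection $S$ of $2m$ members of $\mathscr B$ such that $U_{K_j}(S)\le2e^{-H}$ for all $j$, and*

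$$\gamma(S)\ge\max\big\{1-Cmw\sqrt H,\ c\,e^{-32m^2w^2H}\big\}-3me^{-H}. \tag{6}$$

*Proof.* Write $\Omega_M=\{x:||x|^2-M|<2w\sqrt{dH}\}$, and allow real coefficients in $\mathscr B$ for the moment. For a single body $K$ we find a real $M$ and an intersection $A$ of two members of $\mathscr B$ with

$$U_K(A)\le e^{-H},\qquad\gamma(A\cup\Omega_M)\ge1-2e^{-H}. \tag{7}$$

Let $X\sim U_K$ and $r=\lceil H\rceil$. Let $\Pi$ project onto $r$ leading eigenvectors of $\operatorname{Cov}X$. The set $B=\{|\Pi x|\le3\sqrt r\}$ has $\gamma(B)\ge1-e^{-H}$.

*Case (i).* The $r$th largest eigenvalue is at least $L^2$. By (F3), the density of $\Pi X$ is at most $(C/L)^r$. An $r$-dimensional ball of radius $3\sqrt r$ has volume at most $C^r$. So $A=B$ satisfies (7) if $L$ is large enough.

In the remaining cases, let $\Lambda=I-(1-a)\Pi$, with $0<a\le1$ so small that $X'=\Lambda X$ has $\|\operatorname{Cov}X'\|_{op}\le L^2$. Then $X'$ is uniform on $\Lambda K$. For $x\in B$ we have $|\Lambda x-x|\le3\sqrt r$ and $0\le|x|^2-|\Lambda x|^2\le9r$.

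*Case (ii).* $|EX'|>L^2H$. Let $v=EX'/|EX'|$ and $A=\{\langle v,\Lambda x\rangle\le\sqrt{2H}\}$. Then $\gamma(A)\ge1-e^{-H}$. By (F1), $U_K(A)\le2\exp(-c(L^2H-\sqrt{2H})/L)\le e^{-H}$ if $L$ is large enough.

*Case (iii).* $|EX'|\le L^2H$ and $W_1(X',Z)>\delta\sqrt d$. Take $f$ from Lemma 1 for $X'$, and let $A=B\cap\{f\le\delta\sqrt d/4\}$. Gaussian concentration gives $\gamma(A)\ge1-2e^{-H}$. If $X\in A$, then $f(X')\le\delta\sqrt d/3$. By (F1) this has probability at most $2e^{-c\delta\sqrt d}\le e^{-H}$.

*Case (iv).* $|EX'|\le L^2H$ and $W_1(X',Z)\le\delta\sqrt d$. Let $M=E|X'|^2$ and $A=B\setminus\Omega_M$. If $X\in A$, then $||X'|^2-M|\ge2w\sqrt{dH}-9r\ge w\sqrt{dH}$. Lemma 3 gives (7).

Passing to rational coefficients costs at most $e^{-H}$ in each part of (7). Let $S$ be the intersection of the sets obtained for $K_1,\dots,K_m$. It remains to bound the Gaussian mass outside the $m$ shells.

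The shells exclude a set of values of $(|Z|^2-d)/\sqrt d$ of length at most $\ell=4mw\sqrt H$. By Stirling's formula, the density of this variable is at most $C$ everywhere and at least $ce^{-z^2}$ for $0\le z\le\sqrt d$. The upper bound gives the first term in (6). The lower bound gives the second, because a subset of $[0,\ell+1]$ of length at least 1 is not excluded. ■

For small constant $w$, the second term in (6) says that the noise can be reduced to mass $\eta=e^{-H}$ while the Gaussian keeps a small power of $\eta$. The entropy $\log|\mathscr F|$ is then a fixed power of $d$.

## 3 Estimation of the Gaussian components

### 3.1 Extrapolation from a small set

Daskalakis et al. (2018) used the inequality of Carbery and Wright (2001) to recover one Gaussian from its restriction to a set. We need such a statement for signed sums of Gaussians, with constants free of the dimension. The elimination of components by differential operators follows an idea of Liu and Moitra (2021).

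**Lemma 4.** *For every $m$ there is an integer $a$ with the following property. Let $0<\kappa\le1/2$, and let $g_1,\dots,g_m$ be real trigonometric polynomials of degree at most 2 with $|g_j'(0)|\ge\kappa$. For real $\lambda_j$, put $F=1+\sum_j\lambda_je^{g_j}$. Then $\{t\in[0,2\pi]:|F(t)|\le\kappa^a\}$ has length at most $\kappa$.*

*Proof.* In this proof constants may depend on $m$, and $\|p\|$ is the Euclidean norm of the coefficients of a complex trigonometric polynomial $p$.

*Part A.* For integers $k$, let $\mathscr D_{j,k}=(\partial_t-g_j'-ik)/(1+\|g_j'\|)$. If $p$ has degree at most $r$, then $\mathscr D_{j,k}(pe^{g_l})=\tilde pe^{g_l}$ with $\tilde p$ of degree at most $r+2$. Moreover, $\prod_{|k|\le r}\mathscr D_{j,k}$ annihilates $pe^{g_j}$. Eliminating the terms in turn, we obtain a product $\mathscr D$ of $N=N(m)$ such operators that annihilates every $e^{g_j}$. So $p_0=\mathscr DF=\mathscr D1$ is a trigonometric polynomial of degree at most $2N$.

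Consider the infimum of $\|\mathscr D_{j,k}p\|$ over $|k|\le2N$, over $p$ of norm 1 and degree at most $2N$, and over all admissible $g_j'$. The expression never vanishes, because the highest frequency of $g_j'p$ exceeds that of $p$. It stays away from zero as $\|g_j'\|\to\infty$, because $\|g_j'p\|\ge c\|g_j'\|$ by compactness. The infimum is therefore a positive, monotone, semialgebraic function of $\kappa$, and so is at least $c\kappa^C$ (Bochnak et al. (1998), Section 2.6). Using this $N$ times gives $\|p_0\|\ge c\kappa^C$.

*Part B.* For $l\le N$ and $u>0$, the set $\{t\in[0,2\pi]:|F^{(l)}(t)|\le u\}$ is a union of at most $C$ intervals, uniformly in all coefficients. This follows from the o-minimality of the real field with the exponential and restricted analytic functions (van den Dries and Miller (1994)).

If the assertion fails, then $|F|\le\kappa^a$ on an interval of length $c\kappa$. Suppose that $|F^{(l)}|\le u$ on an interval of length $\ell$. Any subinterval on which $|F^{(l+1)}|>C'u/\ell$ has length at most $2\ell/C'$. For large $C'$ there is thus a subinterval of length $c\ell$ on which $|F^{(l+1)}|\le C'u/\ell$. By induction we find an interval of length $c\kappa$ on which $|F^{(l)}|\le C\kappa^{a-N}$ for all $l\le N$.

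The coefficients of $\mathscr D$ are bounded by $C$, so $|p_0|\le C\kappa^{a-N}$ on this interval. Interpolation at $4N+1$ equally spaced points of it gives $\|p_0\|\le C\kappa^{a-5N}$. For large $a$ this contradicts Part A. ■

**Lemma 5.** *For every $m$ and all sufficiently large $b\ge b(m)$, the following holds in every dimension. Let $0<\varepsilon\le1/b$ and $h=\sum_{j=1}^m\lambda_j\Phi_j$, with Gaussians $\Phi_j$ and $\sum_j|\lambda_j|\le2$. Suppose that a Borel set $S$ satisfies $\Phi_j(S)\ge\varepsilon$ for all $j$, and $|h|(S)\le\varepsilon^b$. Then the $\Phi_j$ can be partitioned into groups of $\|\cdot\|$-diameter at most $\varepsilon$, with $|\sum\lambda_j|\le\varepsilon$ in each group.*

*Proof.* Take $a$ from Lemma 4 and put $J=3a+2$. The $m^2$ intervals $(\kappa^J,\kappa]$ with $\kappa=\varepsilon^{2J^r}$, $0\le r<m^2$, are disjoint. One of them contains none of the distances $\|\Phi_j-\Phi_l\|$. For this $\kappa$, being at distance at most $\kappa^J$ is an equivalence relation, and we take its classes as the groups.

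Replace each group by one of its members, carrying the total coefficient. This gives $\tilde h=\sum_j\tilde\lambda_j\Phi_j$ with $|h-\tilde h|(\mathbb R^d)\le4\kappa^J$. Suppose that $|\tilde\lambda_1|>\varepsilon$, and choose coordinates in which $\Phi_1=\gamma$.

For the other representatives, $g_j=\log(d\Phi_j/d\gamma)$ is a quadratic polynomial with $E|\nabla g_j(Z)|^2\ge\kappa^2$. Otherwise $\|\nabla^2g_j\|_{op}\le1/2$, so the log-Sobolev inequality for $\Phi_j$ would give $\mathrm{KL}(\gamma\|\Phi_j)\le\kappa^2$, and Pinsker's inequality would give $\|\Phi_j-\gamma\|\le\kappa$.

Let $Z'$ be an independent copy of $Z$, and let $Z_t=Z\cos t+Z'\sin t$. Then $t\mapsto g_j(Z_t)$ is a trigonometric polynomial of degree at most 2. Its derivative at 0 is $\langle\nabla g_j(Z),Z'\rangle$, a quadratic polynomial in $(Z,Z')$ with second moment at least $\kappa^2$. The Carbery–Wright inequality states that $\Pr\{|p|\le u(Ep^2)^{1/2}\}\le C\sqrt u$ for such polynomials $p$. So with probability at least $1-Cm\kappa$, all these derivatives exceed $\kappa^3$ in modulus.

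On this event, apply Lemma 4 with $\kappa^3$ to $F(t)=\tilde\lambda_1^{-1}(d\tilde h/d\gamma)(Z_t)$. Every $Z_t$ has law $\gamma$, so averaging over $t$ gives

$$\gamma\{|d\tilde h/d\gamma|\le\varepsilon\kappa^{3a}\}\le Cm\kappa\le\varepsilon/2,$$

where we used $\kappa\le\varepsilon^2$ and $\varepsilon\le1/b$. Therefore

$$|h|(S)\ge\tfrac12\varepsilon^2\kappa^{3a}-4\kappa^J\ge\kappa^J\ge\varepsilon^{2J^{m^2}}.$$

This is a contradiction for $b>2J^{m^2}$. ■

### 3.2 The estimator

We use a minimum distance estimator in the manner of Yatracos (1985). Its candidates are built from small subsamples, as in Ashtiani et al. (2020). The observations are i.i.d. from a distribution $Q$ that need not belong to the model, and we put $\alpha=\|Q-P\|$ with $P$ as in (1).

Fix $w\le1/(2s)$ and $H$ satisfying (4), and let $\eta=e^{-H}$. Split the sample into two halves, and let $P_n$ be the empirical distribution of the second.

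1. For every affinely independent ordered $(d+1)$-tuple from the first half, take the affine map $T_0$ sending $0,e_1,\dots,e_d$ to it. Let $\mathscr T$ consist of all invertible maps $x\mapsto T_0(v+Bx)$, where the entries of $v$ and $B$ lie in $J^{-1}\mathbb Z\cap[-J,J]$ and $J=\lceil(d/\eta)^{Cd}\rceil$.
2. Let $\mathscr G$ consist of the sums $\sum_jp_j\,T_j\gamma$ with at most $s$ terms. Here $T_j\gamma$ is the image of $\gamma$ under $T_j\in\mathscr T$, and the $p_j$ are non-negative multiples of $\eta$ with sum at most 1.
3. Let $\mathscr S$ consist of the unions of at most $2s$ sets $T_jS_j$, where $T_j\in\mathscr T$ and $S_j$ is an intersection of $4s$ members of $\mathscr B$. Let $\mathscr C$ consist of the sets $S$ and $S\cap\{g>g'\}$, where $S\in\mathscr S$ and $g,g'$ are densities of members of $\mathscr G$.
4. Choose $\hat G\in\mathscr G$ to minimise
$$\inf_{U'}\ \sup_{A\in\mathscr C}|P_n(A)-\hat G(A)-U'(A)|,$$
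where $U'$ ranges over mixtures, of total mass at most 1, of at most $s$ uniform distributions on convex bodies.

Empty sums and unions are allowed. Ties are broken by the indices of the observations and grid points, which makes $\hat G$ affine equivariant.

**Lemma 6.** *If $n\ge(sd/\eta)^Cd^{w^{-100}}$, then the following hold with probability at least $1-e^{-d}$.*

*(a) $|P_n(A)-Q(A)|\le\eta$ for all $A\in\mathscr C$.*

*(b) Some $G^*\in\mathscr G$ is obtained from $G$ by deleting components of total weight at most $\alpha+s\eta$, moving each other Gaussian by at most $\eta$ in $\|\cdot\|$, and lowering each remaining weight by at most $\eta$. In particular $\|G^*-G\|\le\alpha+3s\eta$.*

*(c) There is $S\in\mathscr S$ with $U(S)\le4s\eta$ and*

$$|\hat G-G^*|(S)\le8\alpha+26s\eta, \tag{8}$$

*such that every Gaussian in $\hat G$ or $G^*$ gives $S$ at least the mass on the right side of (6), with $m=2s$.*

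*Proof.* (a) Condition on the first half. The sets $\{p\ge0\}$ in $\mathscr B$ have VC-dimension at most $(d+1)^4$. The number of subsets that $\mathscr C$ cuts out of $n$ points therefore has logarithm at most $Cs^2(d^4\log(nd/\eta)+d^{w^{-100}})$. By the inequality of Vapnik and Chervonenkis (1971), (a) fails with probability at most $e^{-d}/2$.

(b) Write $\min(P,Q)=\psi P$ with $0\le\psi\le1$. The measure $\psi\pi_l\Phi_l$ is dominated by both $Q$ and $\Phi_l$. Call its mass $\pi_l'$. Then $\sum_l(\pi_l-\pi_l')\le\alpha$, and we delete the components with $\pi_l'<\eta$.

For a remaining component, use coordinates in which $\Phi_l=\gamma$. The points of norm at most $2\sqrt{d/\eta}$ that are at distance at least $\eta/4$ from a given hyperplane have $Q$-mass at least $\eta/2$. Divide the first half into $d+1$ blocks. In each block pick such a point, for a hyperplane containing the points picked before. This succeeds for all remaining components with probability at least $1-e^{-d}/2$.

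The resulting $T_0$ has coefficients of size at most $4\sqrt{d/\eta}$, and $|\det T_0|\ge(\eta/4)^d$. By Cramer's rule, the coefficients of $T_0^{-1}$ are at most $(d/\eta)^{Cd}$. If the constant in $J$ is large enough, rounding them to the grid gives $T\in\mathscr T$ so close to the identity that $\|T\gamma-\gamma\|\le\eta$. Finally, round the weights down to multiples of $\eta$.

(c) By (a) and (b), $G^*+U$ is within $2\alpha+4s\eta$ of $P_n$ on $\mathscr C$. Hence $\hat G+\hat U$ is within $2\alpha+5s\eta$ of $P_n$ for some admissible $\hat U$. The two mixtures differ by at most $4\alpha+9s\eta$ on $\mathscr C$.

For each of the at most $2s$ maps $T_j$ in $\hat G$ and $G^*$, apply Theorem 1 to the bodies $T_j^{-1}K$, where $K$ runs through the bodies of $U$ and $\hat U$. Call the result $S_j$, and put $S=\bigcup_jT_jS_j$. Then $U(S)\le4s\eta$ and $\hat U(S)\le4s\eta$. Let $\hat g,g^*$ be the densities of $\hat G,G^*$. Evaluating the two mixtures on $S\cap\{\hat g>g^*\}$ and on $S\cap\{g^*>\hat g\}$ gives (8). ■

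**Theorem 2.** *There is a universal $c>0$, and for every $s$ a constant $C_s$, with the following property. Let*

$$d\ge C_s,\qquad\exp(-d^c)\le\varepsilon\le1/2,\qquad n\ge(d/\varepsilon)^{C_s}.$$

*Then there is an affine equivariant estimator $\hat G$ with at most $s$ components such that, for every $P=U+G\in\mathscr P_s$ and $n$ i.i.d. observations from any $Q$ with $\|Q-P\|\le\varepsilon^{C_s}$,*

$$\Pr\{\hat G\text{ and }G\text{ are }\varepsilon\text{-matched}\}\ge1-e^{-d}.$$

*Proof.* Take $b\ge100s$ large enough for Lemma 5 with $m=2s$. Put $\varepsilon_1=\varepsilon/(2b)$, $\eta=\varepsilon_1^{b+1}$ and $H=\log(1/\eta)$. Choose $w\le c_0$, depending only on $s$, so that $32(2s)^2w^2(b+1)\le1/2$. With $c=c_0/2$ and $C_s$ large, (4) holds, $\alpha\le\eta$, and Lemma 6 applies.

By the second term in (6), every Gaussian in $\hat G$ or $G^*$ gives $S$ mass at least a universal multiple of $\sqrt{\varepsilon_1}$, minus $6s\eta$. This is at least $\varepsilon_1$ if $b$ is large. By (8), $|\hat G-G^*|(S)\le34s\eta\le\varepsilon_1^b$. Lemma 5 shows that $\hat G$ and $G^*$ are $\varepsilon_1$-matched.

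Now replace the components of $G^*$ by the corresponding ones of $G$. Diameters grow by at most $2\eta$, and weight differences by at most $s\eta$. Each deleted component forms a group of its own, with weight at most $(s+1)\eta$. The result is an $\varepsilon$-matching. ■

**Remark 1.** The number of clusters is recovered as well, if their proportions exceed $(s+1)\varepsilon$ and their mutual distances exceed $4\varepsilon$. It is then the smallest number of components of any $G'$ that is $\varepsilon$-matched with $\hat G$. Indeed, every $\Phi_l$ is within $\varepsilon$ of a fitted component of weight above $\varepsilon$, and hence within $2\varepsilon$ of a component of $G'$.

**Remark 2.** Take $s=1$ and $\varepsilon=1/4$. For large $d$, the total mass of $\hat G$ then decides from $d^C$ observations whether a sample is Gaussian or uniform on a convex body.

**Remark 3.** The hull method fails at these sample sizes. Suppose that the fitted covariances are constrained to be at least $v_0I$, for a fixed $v_0>0$. The convex hull of $n$ points of norm at most $2\sqrt d$ has volume at most $(C\log n/d)^{d/2}$ (Carl and Pajor (1988)). For $d<n\le e^{c'd}$, with $c'$ depending on $v_0$, the uniform density on the hull therefore exceeds every admissible Gaussian density. The likelihood is maximised by giving all weight to the noise. With probability tending to one, this happens even for a sample from $\gamma$.

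## 4 Classification of cluster and noise points

A set $S$ defines a rule that labels the points in $S$ as cluster points and all others as noise. Its error probability under (1) is

$$\operatorname{err}(S)=G(S^c)+U(S)=G(\mathbb R^d)+P(S)-2G(S).$$

In high dimension this can be made small for any position of the components, and under a constant fraction of arbitrary contamination.

**Theorem 3.** *Let $0<\varepsilon\le1/2$, $d\ge(s/\varepsilon)^C$ and $n\ge d^{(s/\varepsilon)^C}$. There are affine equivariant estimators $\hat G$ and $\hat S$ such that, for every $P\in\mathscr P_s$ and $n$ i.i.d. observations from any $Q$, with probability at least $1-e^{-d}$,*

$$\|\hat G-G\|\le9\|Q-P\|+\varepsilon,\qquad\operatorname{err}(\hat S)\le40\|Q-P\|+\varepsilon .$$

*Proof.* Use Section 3.2 with $\eta=\varepsilon/(C's)$, $H=\log(1/\eta)$ and $w=\eta/\sqrt H$, where $C'$ is a large universal constant. The assumptions imply (4) and the condition of Lemma 6.

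By the first term in (6), the set $S$ of Lemma 6 satisfies $\hat G(S^c)+G^*(S^c)\le Cs\eta$. Together with (8) and Lemma 6(b), this gives

$$\|\hat G-G\|\le9\alpha+Cs\eta,\qquad\operatorname{err}(S)\le\alpha+Cs\eta .$$

Let $\hat S$ be the first member of $\mathscr S$, in a fixed enumeration of its indices, that minimises $P_n-2\hat G$ to within $\eta$. On $\mathscr S$ this criterion differs from $P-2G$ by at most $19\alpha+Cs\eta$. Hence $\operatorname{err}(\hat S)\le39\alpha+Cs\eta$. ■

In contrast to Theorem 2, the dependence on $1/\varepsilon$ cannot be polynomial here. The construction below uses random polytopes of the kind introduced by Nazarov (2003) and Eldan (2011).

**Theorem 4.** *Let $d\ge4$ and $1\le n\le e^{d/16}$. For every rule $\hat S$ based on $n$ observations, even with their true labels, there is a convex body $K$ such that under $P=(\gamma+U_K)/2$,*

$$E\operatorname{err}(\hat S)\ge c/\sqrt{\log(nd)} .$$

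*Proof.* We may give the rule $n$ points from $U_K$, since it can simulate a labelled sample from them. Let $h^2=C\log(nd)$ with $C$ large, and let $\varphi$ be the standard normal density on the line.

*Part A.* Put $A_x=\{z:\langle z,x\rangle>h\sqrt d\}$ and $\lambda=(d-1)/(h\varphi(h))$. Take a Poisson process with intensity $\lambda\gamma$. Let $K$ be the set of $x$ with $|x|\le\sqrt d$ for which $A_x$ contains no point of the process. This is almost surely a convex body.

Write $\psi(r)=\lambda\gamma(A_x)$ for $|x|=r$, and $u=h\sqrt d/r$. Then

$$\psi'(r)=\lambda\varphi(u)u/r,\qquad\psi''(r)=\psi'(r)(u^2-2)/r,\qquad\psi(\sqrt d)\le d/h^2 .$$

So $\ell(r)=(d-1)\log r-\psi(r)$ has $\ell'(\sqrt d)=0$. Moreover $\ell''\le-1/2$ on $(0,\sqrt d]$, and $\ell''\ge-Ch^2$ on $[\sqrt d-1,\sqrt d]$.

Let $\nu$ have density proportional to $e^{-\psi(|x|)}$ on the ball of radius $\sqrt d$. Its radial density is proportional to $e^{\ell}$, and is therefore at least $c$ on $[\sqrt d-1/h,\sqrt d]$. The radial density of $\gamma$ is also at least $c$ there. By rotation invariance, $\gamma(S^c)+\nu(S)\ge c/h$ for every $S$.

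*Part B.* As prior, take the law of $K$ reweighted by $\operatorname{vol}(K)^{n+1}$. Draw $X_1,\dots,X_{n+1}$ from $U_K$. For points in the ball, their joint density is proportional to $\exp(-\lambda\gamma(\bigcup_iA_{x_i}))$. The conditional law of $X_{n+1}$ given the other points is thus proportional to $e^{\Delta}\nu$, where

$$\Delta(x)=\lambda\gamma\Big(A_x\cap\bigcup_{i\le n}A_{x_i}\Big)\in[0,d/h^2].$$

If $\langle x,x_i\rangle\le d/2$, then $|x+x_i|^2\le3d$, and so $\gamma(A_x\cap A_{x_i})\le e^{-2h^2/3}$. If this holds for all $i\le n$, then $\Delta(x)\le Cnd\,e^{-h^2/6}\le1$. The remaining $x$ have $\nu$-measure at most $ne^{-d/8}$, by the usual bound for spherical caps. Hence

$$\int e^\Delta d\nu\le e+ne^{-d/8+d/h^2}\le C .$$

The conditional law of $X_{n+1}$ therefore dominates $c\nu$. By Part A, the error averaged over the prior is at least $c/h$. ■

## 5 Conclusion

In high dimension, the Gaussian part of a Gaussian/uniform mixture with a bounded number of components can be estimated from polynomially many observations, although the uniform part cannot be. For a body close to the Gaussian, the width of a spherical shell takes over the role that the jumps of the density play in Coretto and Hennig (2011). Estimating the clusters is also much easier than labelling the points. The first task is polynomial in $1/\varepsilon$, whereas the second needs at least $\min\{e^{c/\varepsilon^2}/d,\ e^{d/16}\}$ observations.

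The results concern sample size only. The estimator searches over exponentially many candidates, and the exponents are far too large for practical use. Whether a polynomial-time estimator exists is left open. Theorem 2 does not cover accuracies below $\exp(-d^c)$, and a gap remains between the classification bounds of Theorems 3 and 4.
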